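# Dominance of local linear over Nadaraya–Watson smoothing on the simplex using Dirichlet kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the local linear smoother with Dirichlet kernel of Genest and Ouimet [arXiv:2408.07209] is asymptotically at least as accurate as the Nadaraya–Watson estimator with the same kernel for *every* regression function, each estimator using its optimal bandwidth. On the unit interval, this happens if and only if the density of the logit of the design has a convex reciprocal. On the triangle, it happens for some designs, but for no Dirichlet design. From dimension three onward, it happens for no design. The failure is then quantified for the uniform design. On the triangle, the local linear smoother never loses more than 4.6% in mean integrated squared error. In dimension $d$, the largest ratio of the two risks is $(32/27)^d$, up to polynomial factors.

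## 1 Introduction

Predictors which are vectors of proportions are common in geochemistry, ecology and the health sciences. The Dirichlet kernels of Aitchison and Lauder (1985) suit them because they put no mass outside the simplex. Two regression estimators for random designs have been built from these kernels: the Nadaraya–Watson (NW) estimator of Bouzebda et al. (2024) and the local linear (LL) smoother of Genest and Ouimet (2024), which extends that of Chen (2002).

In the simulations of Genest and Ouimet (2024), carried out with three-part compositions, the LL smoother wins for every regression function, sample size and design considered. Daayeb et al. (2025) report the same ranking. Both papers assign the same leading bias to the two estimators and conjecture that higher-order effects near the boundary explain the difference. Their findings raise a question which does not seem to have been asked. Is the LL smoother better for *all* regression functions and, if not, by how much can it lose?

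The present paper answers this question. The leading biases of the two estimators in fact differ by a first-order term. At a given point this term can help either estimator, but its integrated effect is strongly constrained in low dimension. With three parts and a uniform design, no smooth test function can make the LL smoother lose asymptotically by as much as 5%. With many parts, it can lose by an exponentially large factor, whose growth rate is found exactly.

The estimators are defined in Section 2. The results are stated in Section 3 and proved in Section 4, with the help of four lemmas given in the Appendix. Section 5 contains an illustration, and Section 6 concludes.

Some related work should be mentioned. For fixed kernels, it is classical that the NW bias contains a term in the gradient of the regression function, and that the LL bias does not (Fan, 1992; Ruppert and Wand, 1994). Fan (1992) used this term to show that the NW estimator has zero minimax efficiency. That result compares worst cases, whereas the comparison here is made function by function. Under the uniform design, the NW bias found below has the same form as the bias of the Dirichlet kernel density estimator (Ouimet and Tolosana-Delgado, 2022) and of the Gasser–Müller estimator of Daayeb et al. (2025).

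The closest precedent is the inequality

$$\int_0^1\{\tfrac12 s(1-s)m''(s)\}^2\,\mathrm ds\le\int_0^1\{(1-2s)m'(s)+\tfrac12 s(1-s)m''(s)\}^2\,\mathrm ds,$$

with which Chen (1999) ranked his two beta kernel density estimators. It is the case of the present problem in which $d=1$ and the design is uniform. The results below identify the designs to which it extends and show how it breaks down in higher dimension.

## 2 Two smoothers based on Dirichlet kernels

Let $k=d+1$ and $[k]=\{1,\dots,k\}$, and write the simplex as

$$\mathcal S_d=\{s\in[0,1]^k:s_1+\dots+s_k=1\}.$$

Its vertices are $e_1,\dots,e_k$. Integrals, gradients and divergences refer to the coordinates $s_1,\dots,s_d$. A tangent vector is written with $k$ components, which sum to zero.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$ on $\mathcal S_d$ and

$$Y=m(X)+\varepsilon,\qquad \mathsf E(\varepsilon\mid X)=0,\qquad \mathsf E(\varepsilon^2\mid X)=\sigma^2(X).$$

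Denote by $K_\beta$ the $\mathrm{Dirichlet}(\beta_1,\dots,\beta_k)$ density, and set $\kappa_{s,b}=K_{s/b+\mathbf 1}$ for a bandwidth $b>0$. Consider the criterion

$$\sum_{i=1}^n\{Y_i-g(X_i)\}^2\kappa_{s,b}(X_i).$$

The LL estimate at $s$ is the value $g(s)$ of the minimizer among affine functions. The NW estimate is the minimizer among constants.

Rare, nearly singular designs can govern the unconditional moments of a local linear fit (Seifert and Gasser, 1996). Both estimates are therefore truncated to a fixed interval $[-T,T]$ with $T>\max|m|$, and set to zero if the minimizer is not unique. The value of $T$ does not affect the results. The estimators so obtained are denoted $\hat m^{(\mathrm{LL})}_{n,b}$ and $\hat m^{(\mathrm{NW})}_{n,b}$. Their accuracy is measured by

$$\mathrm{MISE}(\hat m)=\mathsf E\|\hat m-m\|^2,\qquad \|g\|^2=\int_{\mathcal S_d}g^2f.$$

Throughout, $p(s)=s_1\cdots s_k$, $|\cdot|$ is the Euclidean norm, and $(x)_j=x(x+1)\cdots(x+j-1)$. The symbol $\oint$ denotes the sum of the integrals over the $k$ facets $\{s_i=0\}$, each carrying the Lebesgue measure of $d-1$ of its free coordinates (a unit mass if $d=1$). The positive constants $c$ and $C$ may change from line to line.

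## 3 Results

The following conditions are used.

- **(A1)** $m\in C^2(\mathcal S_d)$, $\sigma^2$ is continuous and positive on $\mathcal S_d$, and $\mathsf E(\varepsilon^4\mid X)$ is bounded.
- **(A2)** $f(s)=f_0(s)\prod_{i\in[k]}s_i^{\alpha_i-1}$, where $\alpha_1,\dots,\alpha_k\ge1$ and $f_0\in C^2(\mathcal S_d)$ is positive.
- **(A3)** $b\to0$ and $nb^{d/2}\to\infty$ as $n\to\infty$.

A *design* means a density which satisfies (A2), and a *Dirichlet design* is one for which $f_0$ is constant. Let $\alpha_+=\alpha_1+\dots+\alpha_k$, and let $D_ig(s)$ be the derivative of $g$ at $s$ in the direction $e_i-s$. Set $F=fp$, and define a tangent vector field $V$ by

$$V_i=s_iD_i\log F=\alpha_i-\alpha_+s_i+s_iD_i\log f_0,\qquad i\in[k].$$

The two bias operators are

$$\mathcal Am=\frac12\sum_{i,j\in[k]}(s_i1_{\{i=j\}}-s_is_j)\,\partial_i\partial_jm,\qquad \mathcal Bm=\mathcal Am+V\cdot\nabla m.$$

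The value of $\mathcal Am$ does not depend on how $m$ is extended to $\mathbb R^k$. It is the function $h_\emptyset$ of Genest and Ouimet (2024).

The first proposition is preparatory. Its LL part is the counterpart of their Proposition 2 in the present setting.

**Proposition 1.** *Suppose that (A1)–(A3) hold, and let $\nu=(4\pi)^{-d/2}\int\sigma^2p^{-1/2}$. Then*

$$\mathrm{MISE}\{\hat m^{(\mathrm{LL})}_{n,b}\}=\frac{\nu}{nb^{d/2}}+b^2\|\mathcal Am\|^2+\mathrm o\Big(\frac1{nb^{d/2}}+b^2\Big).$$

*The same expansion holds for $\hat m^{(\mathrm{NW})}_{n,b}$ with $\mathcal B$ in place of $\mathcal A$.*

**Remark 1.** The term $V\cdot\nabla m$ is missing from the NW bias given in Remark 1 of Genest and Ouimet (2024). Its presence is easily checked for the uniform design and $m(s)=s_1$. For fixed $b$, the NW estimate tends to the mean $(s_1+b)/(1+kb)$ of the first coordinate under $\kappa_{s,b}$. Its bias is thus of order $b$, although $\mathcal Am=0$. The two estimators differ at leading order in the interior, so the conjectured boundary cancellation is not needed to separate them.

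For either estimator, let $R(m)$ be the infimum of $\liminf_n n^{4/(d+4)}\mathrm{MISE}$ over all bandwidth sequences which satisfy (A3). By Proposition 1,

$$R^{(\mathrm{LL})}(m)=(1+d/4)(4/d)^{d/(d+4)}\,\nu^{4/(d+4)}\,\|\mathcal Am\|^{2d/(d+4)},$$

and likewise for the NW estimator. The worst relative performance of the LL smoother is therefore

$$\rho(f)=\sup_m\frac{R^{(\mathrm{LL})}(m)}{R^{(\mathrm{NW})}(m)}=\sup_m\Big(\frac{\|\mathcal Am\|}{\|\mathcal Bm\|}\Big)^{2d/(d+4)},\tag{1}$$

where $m$ ranges over the nonconstant functions in $C^2(\mathcal S_d)$. The LL smoother is said to *dominate* if $\rho(f)\le1$. The reverse comparison is trivial, because $R^{(\mathrm{LL})}(m)=0<R^{(\mathrm{NW})}(m)$ for nonconstant affine $m$.

**Proposition 2.**

1. *If $d=1$, the LL smoother dominates if and only if the reciprocal of the density of the logit of the first coordinate of $X$ is convex on $\mathbb R$.*
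2. *If $d=2$, it dominates for the design $f(s)\propto\exp(-3|s|^2/2)$, but for no Dirichlet design.*
3. *If $d\ge3$, it dominates for no design.*

The condition in part 1 holds for every beta design, since the logit then has a log-concave density. By part 2, dominance already fails for the uniform design on the triangle. The next result shows that the failure is very small. Write $\rho_d$ for the value of $\rho(f)$ when $f$ is uniform on $\mathcal S_d$.

**Proposition 3.** *One has*

$$1<\rho_2\le(31/29)^{2/3}<1.046.$$

*For the $\mathrm{Dirichlet}(2,2,2)$ design, one has $1<\rho(f)\le(3/\sqrt2-1)^{2/3}<1.08$.*

These two designs correspond to the regular mesh and to the random design in the simulations of Genest and Ouimet (2024). No bound of this kind holds uniformly in the dimension.

**Proposition 4.** *There are absolute constants $c,C>0$ such that, for every $d\ge2$,*

$$c\,d^{-1}\,(32/27)^d\le\rho_d\le C\,d^{5/2}\,(32/27)^d.$$

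*In particular, $\rho_d^{1/d}\to32/27$ as $d\to\infty$.*

**Remark 2.** The constant has a simple interpretation. Under the uniform design, $\mathcal B$ generates a Wright–Fisher diffusion with stationary density $K_{\mathbf 2}$, where $\mathbf 2=(2,\dots,2)$. The risk, however, is measured under $K_{\mathbf 1}$. The mismatch between the two laws is

$$\int\frac{K_{\mathbf 2}^2}{K_{\mathbf 1}}=\frac{2^k\,\Gamma(2k)^2}{\Gamma(k)\Gamma(3k)}\sim\frac{\sqrt3}2\Big(\frac{32}{27}\Big)^k.$$

An explicit polynomial of degree $d$ exploits this mismatch, and the upper bound shows that no function does exponentially better.

## 4 Mathematical arguments

Let $\Sigma(s)$ be the $d\times d$ matrix with entries $s_i1_{\{i=j\}}-s_is_j$, and set

$$G(g,h)=\nabla g^\top\Sigma\nabla h=\sum_{i\in[k]}s_i\,D_ig\,D_ih,\qquad G(g)=G(g,g).$$

Write $u_i=D_im$. Then $\sum_is_iu_i=0$, and $G(g,m)=\sum_is_iu_i\,\partial_ig$ for any extension of $g$ to $\mathbb R^k$. The vector $\Sigma\nabla m$ has components $s_iu_i$, so it has no flux through the boundary. As the $i$th row of $\Sigma$ has divergence $1-ks_i$,

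$$(\mathcal A+\mathcal B)m=f^{-1}\operatorname{div}(f\Sigma\nabla m),\qquad 2\mathcal Bm=(fF)^{-1}\operatorname{div}(fF\Sigma\nabla m).\tag{2}$$

The second identity gives $2\int fF\,m\,\mathcal Bm=-\int fF\,G(m)$. The denominator in (1) is therefore positive.

### 4.1 Proof of Proposition 1

In this proof $s$ is an interior point and $b$ is small. Constants do not depend on $s$, $b$ or $n$ unless $s$ is said to be fixed. Put

$$Z=\mathsf E\,\kappa_{s,b}(X),\qquad w=\kappa_{s,b}/Z,\qquad \eta=\{nb^{d/2}f(s)\,p(s)^{1/2}\}^{-1}.$$

**The local law.** The kernel has its mode at $s$, so Stirling's formula gives $\max\kappa_{s,b}\le Cb^{-d/2}p(s)^{-1/2}$. Since $\Gamma(x+1+a)\ge x^a\Gamma(x+1)$ for $x>0$ and $a\ge0$,

$$Z\ge c\,\frac{\Gamma(1/b+k)}{\Gamma(1/b+\alpha_+)}\prod_{i}\frac{\Gamma(s_i/b+\alpha_i)}{\Gamma(s_i/b+1)}\ge cf(s).$$

Hence

$$\max w\le Cn\eta.\tag{3}$$

Let $\xi$ have density $wf$, and let $\xi_0\sim\mathrm{Dirichlet}(s/b+\alpha)$. The ratio of their densities is $f_0/\mathsf Ef_0(\xi_0)$, which is bounded above and away from zero. The mean and covariance matrix of $\xi_0$ are

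$$\mu=\frac{s+b\alpha}{1+b\alpha_+},\qquad \frac{b\,\Sigma(\mu)}{1+b+b\alpha_+}.$$

For every affine function $\ell$,

$$\mathsf E\,\ell(\xi)^8\le C\{\mathsf E\,\ell(\xi)^2\}^4,\qquad \ell(s)^2\le C\,\mathsf E\,\ell(\xi)^2.\tag{4}$$

It suffices to check (4) for $\xi_0$. The first inequality holds for every log-concave law (Borell, 1974). The second holds because $|s_i-\mu_i|\le Cb$ and $\mu_i\ge cb$, so that

$$(s-\mu)^\top\Sigma(\mu)^{-1}(s-\mu)=\sum_{i\in[k]}(s_i-\mu_i)^2/\mu_i\le Cb.$$

In particular $\mathsf E|\xi-s|^8\le Cb^4$. Expanding $f_0$ about $s$ then gives

$$\mathsf E(\xi-s)=bV(s)+\mathcal O(b^{3/2}),\qquad \mathsf E(\xi-s)(\xi-s)^\top=b\Sigma(s)+\mathcal O(b^{3/2}).\tag{5}$$

**The bias.** Let $z$ be a column vector of functions forming an orthonormal basis, in $L^2(wf)$, of the affine functions (LL) or of the constants (NW). Take its first entry to be $1$. By (4), $\mathsf E|z(\xi)|^8$ and $|z(s)|$ are bounded. By (5), $z(s)\to(1,0,\dots,0)^\top$ for fixed $s$.

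Let $g$ be the orthogonal projection of $m$ on the span of $z$. Write $m(x)=m(s)+\nabla m(s)\cdot(x-s)+r(x)$, where $|r(x)|\le C|x-s|^2$. The projection of $r$ takes the value $z(s)^\top\mathsf E\{z(\xi)r(\xi)\}$ at $s$. This value is $\mathcal O(b)$ uniformly, and it equals $b\,\mathcal Am(s)+\mathrm o(b)$ for fixed $s$.

The linear term contributes nothing to $g(s)$ in the LL case, and $\nabla m(s)\cdot\mathsf E(\xi-s)$ in the NW case. Thus $|g(s)-m(s)|\le Cb$, and $\{g(s)-m(s)\}/b$ tends to $\mathcal Am(s)$ or $\mathcal Bm(s)$, respectively.

**The stochastic term.** Before truncation, the estimate equals $g(s)+z(s)^\top H^{-1}U$, where

$$H=\frac1n\sum_{i=1}^n w(X_i)z(X_i)z(X_i)^\top,\qquad U=\frac1n\sum_{i=1}^nw(X_i)z(X_i)\{Y_i-g(X_i)\}.$$

One has $\mathsf EH=I$ and $\mathsf EU=0$. By (3), (A1) and $|g|\le C|z|$, the summands have second moments at most $Cn\eta$ and fourth moments at most $C(n\eta)^3$. If $\eta\le1$, it follows that

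$$\mathsf E|U|^2\le C\eta,\qquad \mathsf E|H-I|^4+\mathsf E|U|^4\le C\eta^2.$$

For a small fixed $\delta>0$, no truncation occurs on the event $\{|H-I|\le1/2,\ |U|\le\delta\}$, and $|H^{-1}U-U|\le2|H-I||U|$ there. The complement has probability at most $C\eta^2$. By the Cauchy–Schwarz inequality,

$$\mathsf E\{\hat m(s)-g(s)-z(s)^\top U\}^2\le C\eta^2.\tag{6}$$

The mean squared error at $s$ is thus at most $C(b^2+\eta)$. This bound also holds when $\eta>1$, because of the truncation.

Now fix $s$, so that $\eta\to0$. One has

$$\mathsf E\{z(s)^\top U\}^2=n^{-1}\mathsf E\big[w(\xi)\{z(s)^\top z(\xi)\}^2\{\sigma^2(\xi)+(m-g)^2(\xi)\}\big].$$

Here $z(s)^\top z(\xi)\to1$ and $(m-g)(\xi)\to0$ in $L^4$. By (3), the right-hand side equals $n^{-1}Z^{-2}\int\kappa_{s,b}^2\sigma^2f+\mathrm o(\eta)$.

The function $\kappa_{s,b}^2$ is proportional to $K_{2s/b+\mathbf 1}$, which concentrates at $s$. Its integral is equivalent to $(4\pi b)^{-d/2}p(s)^{-1/2}$ by Stirling's formula, and $Z\to f(s)$. The last display is therefore equivalent to $(4\pi)^{-d/2}\sigma^2(s)\,\eta$.

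Together with (6), this gives the pointwise expansion. After multiplication by $f(s)$ and division by $b^2+n^{-1}b^{-d/2}$, its error is bounded by the integrable function $C(1+p^{-1/2})$. Dominated convergence completes the proof. $\square$

### 4.2 Proof of Proposition 2

By Lemma 1, the LL smoother dominates if and only if the quadratic form $Q_s$ defined there is nonnegative at every interior point. In terms of the gradient, $Q_s=\nabla m^\top M\,\nabla m$, where

$$M=\tfrac12(\operatorname{div}V+V\cdot\nabla\log f)\,\Sigma+\tfrac12\partial_V\Sigma-J\Sigma.\tag{7}$$

Here $\partial_V$ is the derivative in the direction $V$, and $J$ is the Jacobian matrix of $(V_1,\dots,V_d)$.

**Part 1.** Write $s$ and $V$ for the first components. Then $\Sigma=p=s(1-s)$ and $V=(pf)'/f$, so $2M=V^2-pV'$. In the variable $t=\log\{s/(1-s)\}$, the design has density $F$, and $V=\mathrm d\log F/\mathrm dt$. Hence

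$$2M=V^2-\frac{\mathrm dV}{\mathrm dt}=F\,\frac{\mathrm d^2}{\mathrm dt^2}\Big(\frac1F\Big),$$

which proves the claim.

**Part 2.** If $f\propto\exp(-3|s|^2/2)$, then $V_i=1-3s_i-3s_i(s_i-|s|^2)$. With the notation of Lemma 1,

$$\operatorname{div}V=12|s|^2-12,\qquad V\cdot\nabla\log f=9|s|^2-3+9\Big(\sum_is_i^3-|s|^4\Big),$$

$$\sum_iu_i\,\partial_{\tilde u}V_i=-3\sum_is_i(1+2s_i-|s|^2)u_i^2.$$

Therefore

$$2Q_s(u)=\sum_i(1-3s_i)^2u_i^2+\Big\{6(3|s|^2-1)+9\Big(\sum_is_i^3-|s|^4\Big)\Big\}\sum_is_iu_i^2.$$

Both terms in braces are nonnegative by the Cauchy–Schwarz inequality, so the LL smoother dominates.

For a Dirichlet design in any dimension, $V=\alpha-\alpha_+s$, and hence

$$2Q_s(u)=\sum_iV_iu_i^2+\{V\cdot\nabla\log f-(d-2)\alpha_+\}\sum_is_iu_i^2.\tag{8}$$

Let $d=2$, $s^*=\alpha/\alpha_+$ and $s=s^*-t(e_1-e_2)/\alpha_+$, so that $V=t(e_1-e_2)$. Keep the gradient fixed and let $t\to0$. Then $2Q_s/t$ tends to

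$$u_1^2-u_2^2+c_0\sum_is_i^*u_i^2,$$

where the real number $c_0$ does not depend on $u$. If $Q_s\ge0$ for both signs of $t$, this limit vanishes on the plane $\sum_is_i^*u_i=0$. That is impossible, because $u_1^2-u_2^2$ takes both signs there.

**Part 3.** Suppose that $Q_s\ge0$ everywhere. Since $\det\Sigma=p$, formula (7) gives

$$0\le2\operatorname{tr}(M\Sigma^{-1})=(d-2)\operatorname{div}V+V\cdot\nabla\log(f^dp).$$

For $d\ge3$, this says that $\operatorname{div}(WV)\ge0$, where $W=(f^dp)^{1/(d-2)}$. Take $0<t<\max F$. As $F$ vanishes on the boundary, $(F-t)_+$ has compact support in the interior. Integration by parts gives the contradiction

$$0\le\int(F-t)_+\operatorname{div}(WV)=-\int_{\{F>t\}}W\,G(F)/F<0.\qquad\square$$

### 4.3 Proof of Proposition 3

The strict lower bounds follow from Proposition 2. For the upper bounds, $m$ may be taken to be a polynomial, by density in $C^2(\mathcal S_2)$.

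Consider first the uniform design. The constant value of $f$ cancels in (1), so norms are taken with respect to Lebesgue measure. Put $\mathcal E(g,h)=\int G(g,h)$. Decompose $m=\sum_jm_j$ into orthogonal polynomials of degree $j$, and let $E_j=\mathcal E(m_j,m_j)$. By (2) and Lemma 2,

$$\mathcal E(m,m)=\sum_{j\ge1}E_j,\qquad\|(\mathcal A+\mathcal B)m\|^2=\sum_{j\ge1}j(j+2)E_j.\tag{9}$$

Since $\sum_is_iu_i=0$, one has $\sum_{i<j}s_is_j(u_i+u_j)^2=\sum_is_i(1-2s_i)u_i^2$. Lemma 1 and (8) therefore give

$$2(\|\mathcal Bm\|^2-\|\mathcal Am\|^2)=S-\mathcal E(m,m),\tag{10}$$

where $S$ is the sum of squares

$$S=\int\sum_i(1-2s_i)^2u_i^2+2\int\sum_{i<j}s_is_j(u_i+u_j)^2+\oint G(m).$$

The main step is to show that $S$ compensates the lowest degrees, in the sense that

$$S\ge E_1+\tfrac8{15}E_2.\tag{11}$$

**Two representations.** For $a\in\mathbb R^3$, let $\ell_a=\sum_ia_is_i$ and

$$q_a=\sum_ia_is_i(1-s_i)=\sum_{i<j}(a_i+a_j)s_is_j.$$

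The two expressions for $q_a$ yield

$$\mathcal E(m,q_a)=\int\sum_ia_is_i(1-2s_i)u_i=\int\sum_{i<j}(a_i+a_j)s_is_j(u_i+u_j).\tag{12}$$

Let $\Pi=\{a\in\mathbb R^3:a_1+a_2+a_3=0\}$. For $a\in\Pi$, one also has

$$4\,\mathcal E(m,\ell_a)=\int\sum_i(a_i+2\ell_a)(1-2s_i)u_i+\oint G(m,\ell_a).\tag{13}$$

Indeed, the first integrand equals $(a+2\ell_aV)\cdot\nabla m-2G(m,\ell_a)$. The field $a+2\ell_aV$ has divergence $-18\ell_a$, and $18\int m\ell_a=6\,\mathcal E(m,\ell_a)$. On the edge $s_3=0$, the third component of this field is $(a_1-a_2)(s_1-s_2)$, which produces the boundary term $-\int(a_1-a_2)(s_1-s_2)m$. Integration by parts along the edge shows that this cancels the integral of $G(m,\ell_a)$ over it. The other edges are treated in the same way.

**Proof of (11).** All the integrals needed follow from $\int s_1^is_2^js_3^l=i!\,j!\,l!/(i+j+l+2)!$. One can write

$$m_1=8\ell_x,\qquad m_2=\tfrac{225}2(q_y-\ell_y/5)+15\,t\,(q_{\mathbf 1}-1/2),$$

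with $x,y\in\Pi$ and $t\in\mathbb R$. Then $E_1=8|x|^2$ and $E_2=\frac{225}2|y|^2+15t^2$. With $y'=y+x/5$, one has, for $a\in\Pi$,

$$\mathcal E(m,\ell_a)=a\cdot x,\qquad\mathcal E(m,q_a)=a\cdot y',\qquad\mathcal E(m,q_{\mathbf 1})=t.$$

Take $a,\beta,\gamma\in\Pi$ and $r\in\mathbb R$. Apply the inequality $P^2\ge2PP_0-P_0^2$ to each square in $S$, with the following choices:

- $P_0=a_i+2\ell_a+(\beta_i+r)s_i$ for $P=(1-2s_i)u_i$;
- $P_0=(\gamma_i+\gamma_j)/2+r$ for $P=u_i+u_j$;
- $P_0=D_i\ell_a$ for $P=u_i$ in the boundary term.

By (12) and (13), this gives

$$S\ge2\{4a\cdot x+(\beta+\gamma)\cdot y'+2rt\}-\Big\{\frac{3|a|^2}2+\frac{a\cdot\beta}2+\frac{|\beta|^2}{12}+\frac{|\gamma|^2}{48}+\frac{r^2}2\Big\}.$$

Maximizing over $a,\beta,\gamma,r$, one finds

$$\begin{aligned}S&\ge\tfrac{64}3|x|^2-32\,x\cdot y'+72|y'|^2+8t^2\\&=\tfrac{1336}{75}|x|^2-\tfrac{16}5\,x\cdot y+72|y|^2+8t^2\\&\ge8|x|^2+60|y|^2+8t^2,\end{aligned}$$

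which is (11).

**Conclusion.** By (9)–(11),

$$2(\|\mathcal Am\|^2-\|\mathcal Bm\|^2)\le\tfrac7{15}E_2+\sum_{j\ge3}E_j\le\tfrac1{15}\|(\mathcal A+\mathcal B)m\|^2\le\tfrac1{15}(\|\mathcal Am\|+\|\mathcal Bm\|)^2.$$

Dividing by $\|\mathcal Am\|+\|\mathcal Bm\|$ gives $29\|\mathcal Am\|\le31\|\mathcal Bm\|$, as required.

For the $\mathrm{Dirichlet}(2,2,2)$ design, (8) and the Cauchy–Schwarz inequality give

$$Q_s\ge\Big(\frac1{\max_is_i}+\sum_i\frac1{s_i}-12\Big)G(m)\ge\{(2+\sqrt2)^2-12\}\,G(m).$$

By Lemma 2, $6\int fG(m)\le\|(\mathcal A+\mathcal B)m\|^2$. Lemma 1 then yields

$$\|\mathcal Am\|-\|\mathcal Bm\|\le(1-2\sqrt2/3)(\|\mathcal Am\|+\|\mathcal Bm\|),$$

that is, $\|\mathcal Am\|\le(3/\sqrt2-1)\|\mathcal Bm\|$. $\square$

### 4.4 Proof of Proposition 4

Here $f$ is uniform, $V=\mathbf 1-ks$, and all constants are absolute. It suffices to prove the stated bounds for

$$\Theta_d=\sup_m\|\mathcal Am\|^2/\|\mathcal Bm\|^2.$$

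Indeed, they imply that $\Theta_d/\rho_d=\Theta_d^{4/(d+4)}$ is bounded above and away from zero.

**Lower bound.** For $0\le j\le d-1$, set

$$\varphi_j=(s_1-s_2)\sum_{I\subseteq\{3,\dots,k\},\,|I|=j}\ \prod_{i\in I}s_i,$$

and let $\varphi_{-1}=0$. The polynomial $\varphi_j$ is homogeneous of degree $j+1$ and affine in each variable. Consequently,

$$\mathcal A\varphi_j=-\binom{j+1}2\varphi_j,\qquad\mathcal B\varphi_j=-\lambda_j\varphi_j+(d-j)\varphi_{j-1},\qquad\lambda_j=\frac{(j+1)(j+2k)}2.$$

Take

$$m=\sum_{j=0}^{d-1}a_j\varphi_j,\qquad a_j=\frac{(2k)_j}{2^j\binom{d-1}j}.$$

As $(d-1-j)a_{j+1}=\lambda_ja_j$ for $j<d-1$, the sum defining $\mathcal Bm$ telescopes to

$$\mathcal Bm=-d\,2^{-d}(2k)_d\,(s_1-s_2)s_3\cdots s_k.$$

The moments of the uniform law are $\int s^lf=l_1!\cdots l_k!/(k)_{l_1+\dots+l_k}$. Hence $\|\varphi_{d-1}\|^2=2^d/(k)_{2d}$, and Stirling's formula gives

$$\|\mathcal Bm\|^2=\frac{d^2\,\Gamma(3k-1)^2\,\Gamma(k)}{2^d\,\Gamma(2k)^2\,\Gamma(3k-2)}\le Cd^2(27/32)^d.$$

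On the other hand, $\|\varphi_0\|^2=2/(k)_2$ and $\int\varphi_j\varphi_0f=\|\varphi_0\|^2\binom{d-1}j/(k+2)_j$. Projecting $\mathcal Am$ on $\varphi_0$, one obtains

$$\|\mathcal Am\|\ge\|\varphi_0\|\sum_{j=1}^{d-1}\binom{j+1}2\prod_{i=0}^{j-1}\frac{k+i/2}{k+2+i}.$$

The $i$th factor is at least $\exp\{-(2+i/2)/k\}$, so the product is at least $e^{-3}$ when $j\le\sqrt k$. The sum is thus at least $ck^{3/2}$, and $\|\mathcal Am\|^2\ge ck$. This proves that $\Theta_d\ge cd^{-1}(32/27)^d$.

**Upper bound.** Let $m$ be a polynomial. By Lemma 1 and (8),

$$\|\mathcal Am\|^2\le\|\mathcal Bm\|^2+\frac{d^2-1}2\int fG(m).\tag{14}$$

Let $M_N$ be the operators of Lemma 2 and put $h=m-M_0m$, which differs from $m$ by a constant. Since $2\mathcal B=(\mathcal A+\mathcal B)+V\cdot\nabla$ and $\operatorname{div}V=-kd$, integration by parts gives

$$2\int fh\,\mathcal Bm=-\int fG(m)+\frac{kd}2\|h\|^2-\frac12\oint fh^2.$$

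It follows that

$$\int fG(m)\le2\|h\|\,\|\mathcal Bm\|+\frac{kd}2\|h\|^2.\tag{15}$$

Finally, Lemmas 2 and 4 yield

$$\|h\|\le C(32/27)^{k/2}\sum_{N\ge1}\frac{N^{1/4}}{N(N+2k-1)}\,\|\mathcal Bm\|\le Ck^{-3/4}(32/27)^{k/2}\|\mathcal Bm\|.$$

Substitution into (15) and (14) gives $\Theta_d\le Ck^{5/2}(32/27)^k$. $\square$

## 5 Illustration

The first test function of Genest and Ouimet (2024) is $m(s)=s_1s_2$ on the triangle. Under the uniform design,

$$\mathcal Am=-s_1s_2,\qquad\mathcal Bm=s_1+s_2-7s_1s_2,$$

so that $\|\mathcal Am\|^2=1/90$ and $\|\mathcal Bm\|^2=1/9$. The optimal risk of the NW estimator is therefore asymptotically $10^{1/3}\approx2.15$ times that of the LL smoother. The ratios of mean errors in their Table 1 range from about $1.6$ to $3.5$ for this function. The agreement is only indicative, as that table concerns small samples on a fixed mesh.

## 6 Conclusion and outlook

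This paper compared the LL and NW estimators with Dirichlet kernel over all twice continuously differentiable regression functions. The LL smoother can dominate only in dimensions one and two. On the triangle, its largest possible loss under the uniform and $\mathrm{Dirichlet}(2,2,2)$ designs is a few percent, while its possible gain is unbounded. This gives an asymptotic explanation for the one-sided outcome of the published simulations. That outcome does not extend to compositions with many parts, for which the loss under the uniform design can be exponentially large.

Three questions are left open: the exact value of $\rho_2$, the correct power of $d$ in Proposition 4, and the growth rate of $\rho(f)$ for other Dirichlet designs.

## Appendix: Technical results

The first lemma shows that the second derivatives of $m$ cancel in the difference of the integrated squared biases. The computation is of the type introduced by Rellich (1940).

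**Lemma 1.** *Suppose that (A2) holds. For an interior point $s$ and $u\in\mathbb R^k$ with $\sum_is_iu_i=0$, let $\tilde u=(s_1u_1,\dots,s_ku_k)$ and*

$$Q_s(u)=\frac12(\operatorname{div}V+V\cdot\nabla\log f)\sum_is_iu_i^2+\frac12\sum_iV_iu_i^2-\sum_iu_i\,\partial_{\tilde u}V_i.$$

*Then, for every $m\in C^2(\mathcal S_d)$,*

$$\|\mathcal Bm\|^2-\|\mathcal Am\|^2=\int f\,Q_s(D_1m,\dots,D_km)+\frac12\oint fG(m).$$

*This quantity is nonnegative for all $m$ if and only if $Q_s\ge0$ at every interior point.*

*Proof.* Take $u_i=D_im$, so that $\tilde u=\Sigma\nabla m$. By (2),

$$\|\mathcal Bm\|^2-\|\mathcal Am\|^2=\int\operatorname{div}(f\Sigma\nabla m)\,V\cdot\nabla m=-\int f\,\partial_{\tilde u}(V\cdot\nabla m).$$

Since $\nabla m^\top(\partial_V\Sigma)\nabla m=\sum_iV_iu_i^2$, the product rule gives

$$\partial_{\tilde u}(V\cdot\nabla m)=\sum_iu_i\,\partial_{\tilde u}V_i+\frac12V\cdot\nabla G(m)-\frac12\sum_iV_iu_i^2.$$

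The field $fV$ is continuous on $\mathcal S_d$ and has integrable derivatives. On the facet $s_i=0$ one has $fV_i=\alpha_if=f$, because $f$ vanishes there unless $\alpha_i=1$. Hence

$$-\int fV\cdot\nabla G(m)=\int\operatorname{div}(fV)\,G(m)+\oint fG(m).$$

This proves the identity, and with it the sufficiency of the condition.

Conversely, suppose that $Q_{s^*}(u)<0$, and let $\ell(s)=\sum_iu_is_i$. Then $Q_s(D_1\ell,\dots,D_k\ell)<0$ on an interior neighborhood of $s^*$. Let $\chi\ne0$ be smooth and supported there, and take $m=\chi\sin(t\ell)/t$. As $t\to\infty$, the right-hand side of the identity tends to $\frac12\int\chi^2f\,Q_s(D_1\ell,\dots,D_k\ell)<0$. $\square$

The second lemma collects known facts about Jacobi and Bernstein–Durrmeyer operators; see Derriennic (1985), Berens and Xu (1991) and Ditzian (1995). For $N\ge0$, define

$$M_Ng(s)=\sum_l\frac{N!}{l_1!\cdots l_k!}\,s^l\int K_{l+\mathbf 2}\,g,$$

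where $l$ runs over the vectors of $k$ nonnegative integers with sum $N$.

**Lemma 2.** *The operator $g\mapsto K_\alpha^{-1}\operatorname{div}(K_\alpha\Sigma\nabla g)$ acts as the scalar $-j(j+\alpha_+-1)$ on the orthogonal polynomials of degree $j$ in $L^2(K_\alpha)$. Under the uniform design, every polynomial $m$ satisfies*

$$m-M_0m=-2\sum_{N\ge1}\frac{M_N\mathcal Bm}{N(N+2k-1)}.$$

*Proof.* The operator is symmetric in $L^2(K_\alpha)$. Up to terms of lower degree, it multiplies each monomial of degree $j$ by the stated scalar. This proves the first claim.

By (2), the case $\alpha=\mathbf 2$ is the operator $2\mathcal B$ of the uniform design. The same argument shows that $M_N$ acts on the orthogonal polynomials of degree $j$ in $L^2(K_{\mathbf 2})$ as the scalar

$$\lambda_{N,j}=N(N-1)\cdots(N-j+1)/(N+2k)_j.$$

These numbers tend to $1$ as $N\to\infty$ and satisfy

$$\lambda_{N,j}-\lambda_{N-1,j}=\frac{j(j+2k-1)}{N(N+2k-1)}\,\lambda_{N,j}.$$

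Summation over $N$ gives the second claim. $\square$

The operators $M_N$ are contractions of $L^2(K_{\mathbf 2})$, but Proposition 4 requires their norm under the uniform law. This reduces to a bound on a weighted Pascal matrix with its first row and column removed.

**Lemma 3.** *Let $0<\theta<1$ and $r=\sqrt\theta/(1+\theta)$. The matrix with entries $\binom{i+j}ir^{i+j}$, $i,j\ge1$, has norm on $\ell^2$ at most*

$$\Lambda=\frac{8\theta(1+\theta)}{4+3\theta}.$$

*Proof.* Consider the full matrix $P$, indexed by $i,j\ge0$. It is bounded because $2r<1$. Identify a sequence with its generating function $g$ in the Hardy space $H^2$ of the unit disk. Then

$$Pg(\zeta)=\frac1{1-r\zeta}\;g\Big(\frac r{1-r\zeta}\Big).$$

The functions

$$g_j(\zeta)=\sqrt{1-\theta}\,\frac{(\zeta-\sqrt\theta)^j}{(1-\sqrt\theta\,\zeta)^{j+1}},\qquad j\ge0,$$

form the standard orthonormal basis of $H^2$ attached to the point $\sqrt\theta$. Substitution shows that $Pg_j=(1+\theta)\theta^jg_j$. In particular, $P$ is positive.

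Put $x=8\theta/(4+3\theta)$. The matrix in the statement is the compression of $P$ to the subspace $\{g:g(0)=0\}$. Writing $g=\sum_jc_jg_j$, it therefore suffices to show that

$$\sum_{j\ge0}\theta^jc_j^2\le x\sum_{j\ge0}c_j^2\qquad\text{whenever}\qquad\sum_{j\ge0}(-\sqrt\theta)^jc_j=0.$$

This is clear if $\theta\ge4/5$, because then $x\ge1$. Otherwise $\theta<x<1$, and

$$\begin{aligned}\sum_{j\ge1}\frac{\theta^j}{x-\theta^j}&\le\frac\theta{x-\theta}+\frac{\theta^2}{(1-\theta)(x-\theta^2)}\\&=(4+3\theta)\Big\{\frac1{4-3\theta}+\frac\theta{(1-\theta)(8-4\theta-3\theta^2)}\Big\}\le\frac{4+3\theta}{4-5\theta}=\frac1{1-x}.\end{aligned}$$

The last inequality is equivalent to $6\theta^2-13\theta+8\ge0$, which holds for all real $\theta$. The constraint and the Cauchy–Schwarz inequality now give $(1-x)c_0^2\le\sum_{j\ge1}(x-\theta^j)c_j^2$, which is the required bound. $\square$

**Lemma 4.** *Under the uniform design, there is an absolute constant $C$ such that, for all $N\ge1$, all $k\ge2$ and all square integrable $g$,*

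$$\|M_Ng\|^2\le CN^{1/2}(32/27)^k\|g\|^2.$$

*Proof.* The multinomial weights in $M_N$ sum to one, and each has integral $N!/\Gamma(N+k)$. By Jensen's inequality,

$$\int(M_Ng)^2\le\frac{N!}{\Gamma(N+k)}\sum_l\Big(\int K_{l+\mathbf 2}\,g\Big)^2.$$

The sum is at most $\int g^2$ times the norm of the Gram matrix of the functions $K_{l+\mathbf 2}$. With $i=l+\mathbf 1$ and $j=l'+\mathbf 1$, the entries of this matrix are

$$\int K_{l+\mathbf 2}K_{l'+\mathbf 2}=\frac{\Gamma(N+2k)^2}{\Gamma(2N+3k)}\prod_{a\in[k]}\binom{i_a+j_a}{i_a}.$$

The vectors $i$ and $j$ have positive entries which sum to $N+k$. The matrix of products is therefore $r^{-2(N+k)}$ times a principal submatrix of the $k$th tensor power of the matrix in Lemma 3. Thus, for any $\theta\in(0,1)$,

$$\|M_Ng\|^2\le\frac{N!\,\Gamma(N+2k)^2}{\Gamma(N+k)\,\Gamma(2N+3k)}\,r^{-2(N+k)}\Lambda^k\,\|g\|^2.$$

Let $\tau=N/k$. By Stirling's formula, the first factor is at most

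$$CN^{1/2}\Big\{\frac{\tau^\tau(\tau+2)^{2\tau+4}}{(\tau+1)^{\tau+1}(2\tau+3)^{2\tau+3}}\Big\}^k.$$

Choose $\theta=4\tau/(4\tau+9)$, for which

$$r^2=\frac{4\tau(4\tau+9)}{(8\tau+9)^2},\qquad\Lambda=\frac{8\tau(8\tau+9)}{(4\tau+9)(7\tau+9)}.$$

Then $\|M_Ng\|^2\le CN^{1/2}\Phi(\tau)^k\|g\|^2$, where

$$\Phi(\tau)=\frac{2\,(\tau+2)^{2\tau+4}(8\tau+9)^{2\tau+3}}{4^\tau(\tau+1)^{\tau+1}(2\tau+3)^{2\tau+3}(4\tau+9)^{\tau+2}(7\tau+9)}.$$

Note that $\Phi(0)=32/27$. Using the identity

$$(\tau+2)^2(8\tau+9)^2=4(2\tau+3)^2(\tau+1)(4\tau+9)+\tau^2,$$

one finds

$$\frac{\Phi'(\tau)}{\Phi(\tau)}=\log\Big\{1+\frac{\tau^2}{4(2\tau+3)^2(\tau+1)(4\tau+9)}\Big\}-\frac{27\tau}{(4\tau+9)(7\tau+9)(8\tau+9)}.$$

This is negative for $\tau>0$, because $\log(1+y)\le y$ and $(7\tau+9)(8\tau+9)\le16(2\tau+3)^2$. Hence $\Phi(\tau)\le32/27$. $\square$
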